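# THE LIMITS OF STAR-CONVEXITY IN NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The loss of non-negative matrix factorization (NMF) is non-convex, but in a planted model it is usually convex on the segment from a random point to the solution. For $n\times m$ matrices of rank $r\gtrsim\sqrt n$, earlier work bounds the failure probability by $\exp(-cn^{1/3})$. We determine how far this can be improved when $m\asymp n$, $r\to\infty$, $r=O(n)$, and the factor entries are iid and either bounded or Lipschitz functions of Gaussians. Convexity towards the planted solution fails with probability $r^{-(1+o(1))(n+m)/4}$, and for $r=o(n/\log^3 n)$ we compute this probability up to a factor $e^{o(n)}$. Between two random points it fails with the much smaller probability $\exp(-\Theta(nr^{1/3}))$. Both answers persist when entries are observed independently with a fixed probability. Finally, for fully observed data and $\log n\ll r\ll n$, we show that with high probability projected gradient flow from a random point violates star-convexity towards every global minimizer.

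## 1 INTRODUCTION

NMF approximates a data matrix by a product of two non-negative matrices (Lee and Seung, 1999). It is NP-hard (Vavasis, 2009), although gradient methods often work well. One proposed explanation comes from deep learning, where gradients have been observed to point towards the eventual minimizer (Kleinberg et al., 2018; Zhou et al., 2019).

The paper *Star-Convexity in Non-Negative Matrix Factorization*, cited here as [SC], develops this explanation for NMF (see also Bjorck et al., 2021). Its main theorem concerns a planted model with $\sqrt n\lesssim r\lesssim n$. It states that the loss is convex between two random points, and between a random point and the planted solution, except with probability $O(\exp(-cn^{1/3}))$. With missing data the bound is $O(\exp(-cr^{1/3}))$. This leaves two questions. How likely is convexity really? Does star-convexity hold at the points that an optimizer visits?

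We answer the first question with matching upper and lower bounds. The two kinds of segment turn out to behave differently: the exponent has order $nr^{1/3}$ between random points, but only $n\log r$ towards the solution. We answer the second negatively, for fully observed data with $\log n\ll r\ll n$. With high probability, there is no global minimizer towards which the loss stays star-convex along projected gradient flow.

## 2 NMF AND STAR-CONVEXITY

Let $X$ be an $n\times m$ matrix, and let $\Omega\in\{0,1\}^{n\times m}$ mark its observed entries. Write $\langle Y,Z\rangle_\Omega=\sum_{ij}\Omega_{ij}Y_{ij}Z_{ij}$. NMF minimizes

$$\ell(U,V)=\tfrac12\|UV-X\|_\Omega^2,\qquad U\in\mathbb R_+^{n\times r},\quad V\in\mathbb R_+^{r\times m}.$$

We abbreviate $(U,V)$ to $\mathbf x$.

**Definition 1.** *The loss is **star-convex at $\mathbf x$ towards $\mathbf x^\dagger$** if $\ell(\lambda\mathbf x+(1-\lambda)\mathbf x^\dagger)\le\lambda\ell(\mathbf x)+(1-\lambda)\ell(\mathbf x^\dagger)$ for all $\lambda\in[0,1]$.*

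Convexity on the segment from $\mathbf x$ to $\mathbf x^\dagger$ implies this property. Theorems 1 and 2, like the main theorem of [SC], concern convexity on segments. Theorem 3 concerns the weaker property in Definition 1.

## 3 THE PROBABILITY OF NON-CONVEXITY

Our model contains that of [SC] and also allows slowly growing ranks.

**Assumption 1.** *All sampled factors have iid entries from a fixed non-constant law on $[0,\infty)$, which is bounded or is that of a Lipschitz function of a Gaussian. The data are $X=U^*V^*$ for a sampled pair $(U^*,V^*)$. Entries are observed independently with a fixed probability $p\in(0,1]$. As $n\to\infty$, we have $m\asymp n$, $r\to\infty$ and $r=O(n)$.*

A *random point* is a further independent sampled pair. Probabilities are over all factors and the mask. Let $\mu$ and $\sigma^2$ be the mean and variance of an entry, and let $\kappa_3,\kappa_4$ be its standardized third and fourth moments. Put

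$$\kappa=\frac{e\,(1+\kappa_4-\kappa_3^2)\,\sigma^4}{4\mu^4},\qquad \mathcal P=\Big(\frac{\kappa}{r}\Big)^{(n+m)/4}\Big(\frac nm\Big)^{(n-m)/4}.$$

For half-normal entries, $\kappa\approx0.86$.

**Theorem 1. (Main)** *Under Assumption 1, let $P_*$ be the probability that $\ell$ is not convex on the segment from a random point to $(U^*,V^*)$. Then*

$$\mathcal P\,e^{-o(n)}\le P_*\le\mathcal P\,e^{O(n\log\log r)}.$$

*If $r=o(n/\log^3n)$, then $P_*=\mathcal P\,e^{o(n)}$.*

**Theorem 2.** *Under Assumption 1, the probability that $\ell$ is not convex on the segment between two independent random points is $\exp(-\Theta(nr^{1/3}))$.*

Since $\mathcal P$ does not involve $p$, missing data have no effect at the precision of Theorem 1.

### 3.1 PROOF STRATEGY

Parametrize a segment by $s\in[-\frac12,\frac12]$, and let $H(s)$ be the second derivative of the loss. Then

$$\frac{\mathbb EH(s)}{p\,nmr}=\begin{cases}4\mu^2\sigma^2+24s^2\sigma^4+2\sigma^4&\text{between random points,}\\ 4\mu^2\sigma^2+24s^2\sigma^4&\text{towards the planted solution.}\end{cases}$$

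The proof in [SC] discards the term $4\mu^2\sigma^2$ because it concentrates poorly. Towards the planted solution, this leaves no margin at $s=0$. The apparent margin in [SC] comes from a sign error in its Fact 10, where two contributions that cancel are added. Theorem 1 therefore also repairs that proof.

**Towards the planted solution.** The term $4\mu^2\sigma^2$ depends on only $n+m$ numbers: the row sums of $U-U^*$ and the column sums of $V-V^*$. Shrinking it by a factor $\varepsilon$ has probability about $\varepsilon^{(n+m)/2}$. The remaining terms have a negative fluctuation of relative size $\varepsilon$ with probability about $\exp(-c\varepsilon^2nr)$. The best compromise is $\varepsilon\asymp r^{-1/2}$.

**Between random points.** Here a constant margin must be overcome. The curvature contains a cubic term multiplied by the mean. Biasing the entries by $\varepsilon$ moves this term by order $\varepsilon^3r^2nm$, at a probability cost of $\exp(-C\varepsilon^2nr)$. Taking $\varepsilon\asymp r^{-1/3}$ suffices.

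Complete proofs are in the appendices.

## 4 IMPLICATIONS FOR OPTIMIZATION

*Projected gradient flow* is the small-step limit of projected gradient descent. It is the locally absolutely continuous curve $\mathbf x(t)\ge0$ whose velocity, for almost every $t$, is the projection of $-\nabla\ell$ onto the tangent cone of the non-negative orthant. By Theorem 1, a random starting point satisfies Definition 1 with overwhelming probability. The property does not last.

**Theorem 3.** *Under Assumption 1, suppose $p=1$, $r/\log n\to\infty$ and $r/n\to0$. Start projected gradient flow at a random point.*

1. *For every fixed $T$, with probability tending to one, $\ell(\mathbf x(t))\ge(\frac12-o(1))\sigma^4nmr$ for all $t\le T/n$.*
2. *There is a constant $T$ such that, with probability tending to one, the following holds. For every global minimizer $\mathbf x^\dagger$ there is a time $t\le T/n$ at which $\ell$ is not star-convex at $\mathbf x(t)$ towards $\mathbf x^\dagger$.*

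The minimizer may depend on the whole trajectory. In particular, it may be the limit of the flow, if that limit is a global minimizer.

**Proof sketch.** The flow first fits the row and column means. It then shrinks the centered factors, which remain almost orthogonal to the planted ones. This produces a plateau that lasts longer than star-convexity permits.

## 5 RELATED WORK

The closest work is [SC] and its later version (Bjorck et al., 2021). We know of no later improvement of their probability bounds, and of no earlier lower bounds. Their analysis uses the concentration inequality of Meckes and Szarek (2012). Our lower bounds use Cramér's classical change of measure (Dembo and Zeitouni, 1998). The role of low-rank perturbations in large deviations of traces is known from Augeri (2018).

Losses along segments were studied by Goodfellow et al. (2015) and Lucas et al. (2021). Wang et al. (2022) constructed an NP-hard objective with a convex interpolation path, so such paths are known not to imply easy optimization. Zhang (2025) constructed spurious local minima in non-negative low-rank recovery. Plateaus and slow initial alignment are familiar in unconstrained factorization (Saxe et al., 2014; Ye and Du, 2021; Chen et al., 2023). Theorem 3 treats the constrained flow on typical planted instances, and all global minimizers at once.

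## 6 CONCLUSIONS

Under Assumption 1, the probability of non-convexity decays much faster than previously shown, at two different rates that cannot be improved. In the regime of Theorem 3, star-convexity nevertheless fails along the trajectory. These results concern the planted model and do not contradict the measurements on real data in [SC]. The order-$n$ term of $\log P_*$ remains open when $r\asymp n$.

## A PROOFS

### A.1 OVERVIEW AND NOTATION

Sections A.2, A.3 and A.4 prove Theorems 2, 1 and 3 respectively. The supporting Facts 1–3 are in Section A.5, and Fact 4 is in Appendix B.

Dividing all factors by $\sigma$ only rescales the loss and time, so we take $\sigma=1$. Throughout, $n$ is large. Constants $c,C>0$ may depend on the entry law, on $p$, and on the bounds for $m/n$ and $r/n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1,J$ for all-ones vectors and matrices.

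We center factors as $U=\mu J+A$ and $V=\mu J+B$, keeping subscripts and superscripts. Then $UV-AB$ lies in

$$\mathcal M=\{\alpha\mathbf 1^T+\mathbf 1\beta^T:\alpha\in\mathbb R^n,\ \beta\in\mathbb R^m\}.$$

Along a segment, the residual $R(s)=U_sV_s-X$ gives $H=\|R'\|_\Omega^2+\langle R'',R\rangle_\Omega$. Fact 1 has a parameter $q$ and an error term

$$\mathcal E=n^{3/2}r\,q^{3/2}+n^2r^{3/8}q.$$

### A.2 THE RATE BETWEEN RANDOM POINTS

**Upper bound in Theorem 2.** Write $R=M+Y$, where

$$M=\mu(A_s-A^*)J+\mu J(B_s-B^*)\in\mathcal M,\qquad Y=A_sB_s-A^*B^*.$$

Since $M$ is affine in $s$,

$$H=\big(\|M'\|_\Omega^2+2\langle M',Y'\rangle_\Omega\big)+\langle M,Y''\rangle_\Omega+\big(\tfrac12\|Y\|_\Omega^2\big)''.$$

Work on the event of Fact 1. By part (b), the first bracket is at least $-Cn^2q^2$. By (a), $\|M\|_F\le Cn\sqrt{rq}$, so (b) bounds the middle term below by $-Cn^2\sqrt r\,q^{3/2}$.

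By (a) and (c), the last term is within $C(n^2\sqrt{rq}+\mathcal E)$ of its mean, uniformly in $s$. Since $\mathbb E\|Y\|_\Omega^2=pnmr[(\frac12+2s^2)^2+1]$, that mean is $pnmr(2+24s^2)$.

For $q=c_0r^{1/3}$, the errors total at most $(Cc_0^{3/2}+o(1))n^2r$. For small $c_0$, we therefore have $H>0$ on the whole segment, except with probability $Ce^{-(n+m)q}$.

**Lower bound in Theorem 2.** Choose $v\in\{0,\pm1\}^r$ with $\sum_kv_k=0$ and $|v|^2\ge r-1$. Let $\varepsilon=Kr^{-1/3}$ for a constant $K$. Exponentially tilt the entries, keeping them independent, to obtain these means:

- In column $k$ of $U$ and row $k$ of $V$, the mean is $\mu+\varepsilon v_k$ at one endpoint and $\mu-\varepsilon v_k$ at the other.
- In $U^*$, the mean is $\mu+\varepsilon$.

Leave $V^*$ and $\Omega$ unchanged. Each likelihood ratio has second moment $1+O(\varepsilon^2)$, so their product $W$ satisfies $\mathbb EW^2\le\exp(CK^2nr^{1/3})$.

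Under the tilted law, $R'_{ij}(0)$, $R''_{ij}$ and $R_{ij}(0)$ have means $0$, $8\varepsilon^2|v|^2$ and $-\mu\varepsilon r$. Each is a sum of $r$ independent terms. Since $\varepsilon\to0$, each has variance at most $Cr$, with $C$ independent of $K$. Thus, for large $K$, the tilted expectations satisfy

$$\widetilde{\mathbb E}H(0)\le pnm\big(Cr-8\mu K^3(r-1)\big)\le-pnmr,\qquad\widetilde{\mathbb E}H(0)^2\le Cn^4r^4.$$

Fact 3 with $\delta=1$ gives $\mathbb P(H(0)<0)\ge cr^{-4}\exp(-CK^2nr^{1/3})$. ∎

### A.3 THE RATE TOWARDS THE PLANTED SOLUTION

Let the segment run from $(U_0,V_0)$ at $s=-\frac12$ to $(U^*,V^*)$ at $s=\frac12$. Define

$$\alpha=(A^*-A_0)\mathbf 1,\qquad\beta=(B^*-B_0)^T\mathbf 1,\qquad M=\mu(\alpha\mathbf 1^T+\mathbf 1\beta^T),$$

$$Y=A^*B^*-A_0B_0,\qquad Q=(A^*-A_0)(B^*-B_0).$$

Then $R(s)=(s-\frac12)(M+Y)+(s^2-\frac14)Q$, so

$$H(s)=\|M+Y\|_\Omega^2+(6s-1)\langle M+Y,Q\rangle_\Omega+(6s^2-\tfrac12)\|Q\|_\Omega^2.\tag{1}$$

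For independent centered entries $x,y$, put

$$\psi(x,y)=x^2-y^2+2xy+\kappa_3(y-x).$$

By Fact 4, $\psi$ has mean zero, is uncorrelated with $y-x$, and has variance $\tau^2=2(1+\kappa_4-\kappa_3^2)>0$. Set

$$\Psi_i=\sum_k\psi\big((A_0)_{ik},A^*_{ik}\big),\qquad\Psi'_j=\sum_k\psi\big((B_0)_{kj},B^*_{kj}\big),$$

$$F=\frac1n\sum_i\frac{\mu^2\alpha_i^2+\Psi_i}{\sqrt r}+\frac1m\sum_j\frac{\mu^2\beta_j^2+\Psi'_j}{\sqrt r}.$$

The $n+m$ summands are independent. By Fact 2, uniformly for $w$ in compact subsets of $(0,\infty)$,

$$\mathbb E\,e^{-w(\mu^2\alpha_i^2+\Psi_i)/\sqrt r}=(1+o(1))(4w\mu^2\sqrt r)^{-1/2}e^{w^2\tau^2/2}.\tag{2}$$

Let $\theta=\sqrt{nm/(2\tau^2)}$. Using $w=\nu\theta/n$ for rows and $w=\nu\theta/m$ for columns, we obtain, for fixed $\nu>0$,

$$\Lambda(\nu):=\log\mathbb Ee^{-\nu\theta F}=\log\mathcal P+\frac{n+m}4(\nu^2-1-2\log\nu)+o(n).\tag{3}$$

**Upper bound in Theorem 1.** Apply Fact 1 with $q=\log r$. Its exceptional probability $Cr^{-(n+m)}$ is $o(\mathcal P)$, so we may work on its event. Fix $\delta\in(0,\frac12]$.

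*Step 1: reduction to independent terms.* Parts (a) and (c) of Fact 1, together with Fact 4, give $|\langle Y,Q\rangle_\Omega|\le Cn^2\sqrt r\,q^{3/2}$ and $\|Q\|_\Omega^2\ge cn^2r$. Hence

$$6s\langle Y,Q\rangle_\Omega+6s^2\|Q\|_\Omega^2\ge-Cn^2q^3\ge-C\mathcal E.$$

They also give

$$\|Y\|_\Omega^2-\langle Y,Q\rangle_\Omega-\tfrac12\|Q\|_\Omega^2=p\Big(m\sum_i\Psi_i+n\sum_j\Psi'_j\Big)-\frac{p\kappa_3}{\mu}\langle M,J\rangle+O(\mathcal E).$$

The matrix $M$ has rank at most two, and $\|M\|_F\le Cn\sqrt{rq}$. Therefore

$$p|\langle M,J\rangle|\le|\langle M,\Omega\rangle|+|\langle M,\Omega-pJ\rangle|\le Cn\|M\|_\Omega+C\mathcal E.$$

By Fact 1(b), the terms of (1) that are linear in $M$ are at most $Cnq\|M\|_\Omega$ in absolute value. Since $Cnq\|M\|_\Omega\le\delta\|M\|_\Omega^2+C_\delta\mathcal E$, we conclude that

$$\min_sH(s)\ge(1-\delta)\|M\|_\Omega^2+p\Big(m\sum_i\Psi_i+n\sum_j\Psi'_j\Big)-C_\delta\mathcal E.\tag{4}$$

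Choose an integer $z$ such that the averages of $\alpha-z\mathbf 1$ and $\beta+z\mathbf 1$ differ by at most one. Their product is then at least $-\frac14$. We have $|\alpha|,|\beta|\le C\sqrt{nrq}$, and so $|z|\le C\sqrt{rq}$. Splitting $\Omega=pJ+(\Omega-pJ)$ gives $(\alpha-z\mathbf 1)^T\Omega(\beta+z\mathbf 1)\ge-C\mathcal E$. With $d_i,d'_j$ the row and column sums of $\Omega$, it follows that

$$\mu^{-2}\|M\|_\Omega^2\ge\sum_id_i(\alpha_i-z)^2+\sum_jd'_j(\beta_j+z)^2-C\mathcal E.\tag{5}$$

Call row $i$ *light* if $d_i<(1-\delta)pm$, and column $j$ light if $d'_j<(1-\delta)pn$. Since $\|\Omega-pJ\|^2\le Cnq$, at most $C_\delta q$ rows and columns are light.

Obtain $F_z$ from $F$ as follows. Replace $\alpha_i^2$ by $(1-\delta)^2(\alpha_i-z)^2$ and $\beta_j^2$ by $(1-\delta)^2(\beta_j+z)^2$, and drop these squares for light rows and columns. By (4) and (5), non-convexity implies that some integer $|z|\le C\sqrt{rq}$ satisfies

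$$F_z\le\eta:=C_\delta\big(\sqrt{r/n}\,\log^{3/2}r+r^{-1/8}\log r\big).$$

*Step 2: a Chernoff bound.* Condition only on a mask with at most $C_\delta q$ light rows and columns, and put $\nu=1/(1+\eta)$. Then $\mathbb Ee^{-\nu\theta F_z}$ is a product of $n+m$ expectations. Fact 2 applies because $\eta=O(\log^{3/2}r)$.

Each non-light factor is at most $(1-\delta)^{-1}$ times the right side of (2), uniformly in $z$. Each light factor is $O(1)$, and so exceeds that bound by a factor $O(r^{1/4})$ at most. The light factors therefore cost $\exp(O_\delta(\log^2r))=e^{o(n)}$ in total. Markov's inequality and the calculation in (3) give

$$\log\mathbb P(F_z\le\eta\mid\Omega)\le\log\mathcal P+\frac{n+m}2\log(1+\eta)+\frac{\theta\eta}{1+\eta}+C\delta n+o(n).$$

A union bound over $z$ yields

$$\log P_*\le\log\mathcal P+Cn\log(1+\eta)+C\delta n+o(n).$$

Taking $\delta=\frac12$ proves the general upper bound. If $r=o(n/\log^3n)$, then $\eta\to0$ for each fixed $\delta$, and we let $\delta\downarrow0$.

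**Lower bound in Theorem 1.** Fix a small $\delta>0$, let $\nu=1+\delta$, and tilt by $W=e^{-\nu\theta F-\Lambda(\nu)}$. The rows of $(A_0,A^*)$, the columns of $(B_0,B^*)$ and the mask remain independent. The $r$ coordinate pairs within each row or column remain exchangeable. We record three consequences of Fact 2. The last two are stated for rows and hold equally for columns.

(i) The logarithm of the left side of (2) is convex in $w$, so its asymptotics may be differentiated. Hence

$$\widetilde{\mathbb E}F=\frac{n+m}{2\theta}\Big(\frac1\nu-\nu\Big)+o(1)\le-c\delta.$$

(ii) Let $\Phi$ be the sum along a row of any fixed mean-zero polynomial of degree at most two. Then $\widetilde{\mathbb E}e^{\pm\Phi/\sqrt r}=O(1)$.

(iii) Completing the square gives $\widetilde{\mathbb E}e^{\zeta\alpha_i/r^{1/4}}=e^{\zeta^2/(4w\mu^2)}+o(1)$ for each fixed $\zeta$, where $w=\nu\theta/n$. Thus $\widetilde{\mathbb E}\alpha_i^2=O(\sqrt r)$. Jensen's inequality, with $\zeta\to0$ from both sides, gives $\widetilde{\mathbb E}\alpha_i=o(r^{1/4})$.

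We now compute $\widetilde{\mathbb E}H(0)$, using the notation $\iota,\iota',\mathcal B$ of Section A.5. Let $a,a'$ be the $i$th rows of $A,A'\in\{A_0,A^*\}$, and let $b,b'$ be the $j$th columns of $B,B'\in\{B_0,B^*\}$. Put $D=\widetilde{\mathbb E}\,a\cdot a'-\iota r$ and $D'=\widetilde{\mathbb E}\,b\cdot b'-\iota'r$. Both are $O(\sqrt r)$ by (ii).

By exchangeability and (ii), the matrix $(\widetilde{\mathbb E}a_ka'_l)_{kl}$ has eigenvalue $O(1)$ on $\mathbf 1$ and eigenvalue $\iota+(D+O(1))/(r-1)$ on $\mathbf 1^\perp$. The analogous statement holds for $b,b'$. Consequently

$$\widetilde{\mathbb E}(a\cdot b)(a'\cdot b')=\iota\iota'r+\iota'D+\iota D'+O(1).$$

Summing over $i,j$ gives $\widetilde{\mathbb E}\langle AB,A'B'\rangle_\Omega=p\,\widetilde{\mathbb E}\mathcal B(AB,A'B')+O(n^2)$.

For the terms of (1) linear in $M$, exchangeability, (ii) and (iii) give

$$\widetilde{\mathbb E}[\alpha_i\,a\cdot b]=r^{-1}\,\widetilde{\mathbb E}[\alpha_i\,a\cdot\mathbf 1]\;\widetilde{\mathbb E}[b\cdot\mathbf 1]=O(r^{1/4}),$$

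and likewise with $\beta_j$. Also $\widetilde{\mathbb E}\alpha_i\beta_j=o(\sqrt r)$ by (iii). Substituting into (1) and using Fact 4,

$$\widetilde{\mathbb E}H(0)=pnm\sqrt r\,\big(\widetilde{\mathbb E}F+o(1)\big)\le-c\delta n^2\sqrt r.$$

By (ii), squared row and column norms have fourth moments $O(r^4)$, so $\widetilde{\mathbb E}H(0)^2\le Cn^4r^4$. Finally, (3) gives

$$\log\mathbb EW^{1+\delta}=\Lambda(\nu^2)-\nu\Lambda(\nu)=-\delta\log\mathcal P+O(\delta^2n)+o(n).$$

Fact 3 yields $\log P_*\ge\log\mathcal P-C\delta n-o(n)$. Let $\delta\downarrow0$. ∎

### A.4 THE FAILURE OF STAR-CONVEXITY ALONG THE FLOW

Here $\Omega=J$, $R=UV-X$, and the flow starts at $\mathbf x_0=(U_0,V_0)$. We consider times $t\le T/n$, and constants may depend on $T$ until Step 5. The symbols $O_F,o_F$ denote bounds in Frobenius norm.

Let $\Pi$ be the orthogonal projection onto $\mathcal M$. Its complement $\Pi^\perp$ centers rows and columns, so

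$$\|\Pi^\perp Y\|\le\|Y\|,\qquad\|\Pi Y\|_F\le|Y\mathbf 1|/\sqrt m+|Y^T\mathbf 1|/\sqrt n\le2\|Y\|.$$

The following hold with probability tending to one.

- **(E1)** The matrix $Z=[A_0\ A^*\ \mathbf 1]$ satisfies $\|Z^TZ-nI\|=o(n)$. The same holds for $[B_0^T\ B^{*T}\ \mathbf 1]$ with $m$ in place of $n$.
- **(E2)** Every row of $U_0,U^*$ and every column of $V_0,V^*$ has norm at most $C\sqrt r$ and sum $(1+o(1))\mu r$.

For (E1), the random block deviates by at most $C\sqrt{nr}$ with probability $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.6.1), and $\mathbb E|A^T\mathbf 1|^2=nr$. Statement (E2) follows from sub-Gaussian tails and a union bound, since $r\gg\log n$. The rest of the proof is deterministic.

By (E1), both $X$ and $U_0V_0$ equal $\mu^2rJ+O_F(n\sqrt r)$. Since $\frac d{dt}\ell=-\|\dot{\mathbf x}\|_F^2$, Cauchy–Schwarz gives

$$\|R\|_F\le Cn\sqrt r,\qquad\int_0^{T/n}\|\dot{\mathbf x}\|_F\,dt\le C\sqrt{nr}.\tag{6}$$

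The vector $\dot{\mathbf x}+\nabla\ell$ is non-negative and vanishes wherever $\mathbf x>0$. Hence

$$\langle\dot{\mathbf x}+\nabla\ell(\mathbf x),\mathbf y-\mathbf x\rangle\ge0\quad\text{for all }\mathbf y\ge0,\tag{7}$$

and (7) also holds separately for each row of $U$ and each column of $V$.

**Step 1: the means are fitted quickly.** We claim that

$$\int_0^{T/n}\|\Pi R\|_F\,dt\le C.\tag{8}$$

Let $u_i,R_i,X_i$ denote rows, and let $\bar u\ge0$ be the average row of $U$. By (6),

$$|\bar u|\le C\sqrt r,\qquad\int_0^{T/n}|\dot{\bar u}|\,dt\le C\sqrt r,\qquad|\bar uV-\mu^2r\mathbf 1^T|\le C\sqrt{nr}.$$

Put $\chi_i=\mu\,u_i^*\cdot\mathbf 1=(1+o(1))\mu^2r$. Then $|X_i-\chi_i\mathbf 1^T|=|u_i^*B^*|\le C\sqrt{nr}$. The non-negative vector $w_i=\chi_i\bar u/(\mu^2r)$ therefore satisfies $|w_iV-X_i|\le C\sqrt{nr}$. Testing row $i$ of (7) with $w_i$ gives

$$\langle\dot u_i,u_i-w_i\rangle\le\langle R_i,w_iV-X_i\rangle-|R_i|^2\le Cnr.$$

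On integrating $\frac d{dt}|u_i-w_i|^2$, we find that $S=\sup_t|u_i-w_i|$ satisfies $S^2\le Cr+C\sqrt r\,S$. Thus $|u_i|\le C\sqrt r$ for all $i$ and $t$.

Next test row $i$ of (7) with $u_i+\bar u$ and with $0$. This gives

$$-\langle R_i,\bar uV\rangle\le C\sqrt r\,|\dot u_i|,\qquad\langle R_i,X_i\rangle\le\langle R_i,u_iV\rangle\le C\sqrt r\,|\dot u_i|.$$

Both $\bar uV$ and $X_i$ are within $C\sqrt{nr}$ of a constant vector with entries $(1+o(1))\mu^2r$. The two inequalities therefore bound $R_i\cdot\mathbf 1$ from both sides:

$$r\,|R_i\cdot\mathbf 1|\le C\sqrt r\,|\dot u_i|+C\sqrt{nr}\,|R_i|.$$

Sum the squares over $i$, and repeat the argument for columns. The result is $\|\Pi R\|_F\le C\|\dot{\mathbf x}\|_F/\sqrt{nr}+Cn$. Now (6) gives (8).

**Step 2: a reference path.** Obtain $U'$ by rescaling the rows of $U_0$ to have the row sums of $U^*$. Let $U''$ have constant rows with those same sums. Define $V',V''$ in the same way using columns. By (E1) and (E2),

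$$\|U'-U_0\|_F^2\le\frac Cr|(A^*-A_0)\mathbf 1|^2\le Cn,\qquad\|U''-\mu J\|_F^2=\frac1r|A^*\mathbf 1|^2\le Cn,$$

and likewise for $V',V''$. Let the scalars $a,b\in(0,1]$ solve

$$\dot a=-mab^2,\qquad\dot b=-na^2b,\qquad a(0)=b(0)=1.$$

Define the non-negative path $\tilde{\mathbf x}$ by $\tilde U=aU'+(1-a)U''$ and $\tilde V=bV'+(1-b)V''$. Its centered factors are $\tilde A=aA_0+O_F(\sqrt n)$ and $\tilde B=bB_0+O_F(\sqrt n)$.

The row sums of $\tilde U$ and column sums of $\tilde V$ match the planted ones. Hence the residual is exactly $\tilde R=\tilde A\tilde B-A^*B^*$, and $\|\tilde R\|\le Cn$. By (E1),

$$\tilde R\tilde B^T=ab^2A_0B_0B_0^T-bA^*B^*B_0^T+O_F(n^{3/2})=mab^2A_0+o_F(n\sqrt{nr}).$$

Together with the symmetric calculation, this gives

$$(\tilde R\tilde B^T,\ \tilde A^T\tilde R)=-\dot{\tilde{\mathbf x}}+o_F(n\sqrt{nr}).\tag{9}$$

**Step 3: the flow follows the reference path.** Put $\Delta=(\Delta_U,\Delta_V)=\mathbf x-\tilde{\mathbf x}$, $Q=\Delta_U\Delta_V$ and $N=\Delta_U\tilde B+\tilde A\Delta_V$. Then $\|N\|_F\le C\sqrt n\,\|\Delta\|_F$, and

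$$\langle\nabla\ell(\mathbf x),\Delta\rangle=\langle R,R-\tilde R+Q\rangle,\qquad R-\tilde R-N-Q\in\mathcal M.$$

The part of this inner product in $\mathcal M$ is at least

$$-\tfrac14\|\Pi\tilde R\|_F^2-\tfrac12\|\Pi R\|_F\|\Delta\|_F^2.$$

For the part in $\mathcal M^\perp$, the inequality $(x+y)(x+2y)\ge-x^2/8$ gives

$$\langle\Pi^\perp(\tilde R+N+Q),N+2Q\rangle\ge\langle\Pi^\perp\tilde R,N\rangle-\|\tilde R\|\,\|\Delta\|_F^2-\tfrac18\|N\|_F^2.$$

By (9) and $\|\Pi\tilde R\|_F\le Cn$,

$$\langle\Pi^\perp\tilde R,N\rangle=-\langle\dot{\tilde{\mathbf x}},\Delta\rangle+o(n\sqrt{nr})\|\Delta\|_F.$$

Apply (7) with $\mathbf y=\tilde{\mathbf x}$ and combine these estimates:

$$\frac d{dt}\|\Delta\|_F^2\le-2\langle\nabla\ell(\mathbf x)+\dot{\tilde{\mathbf x}},\Delta\rangle\le(Cn+\|\Pi R\|_F)\|\Delta\|_F^2+o(n^2r).$$

Initially $\|\Delta\|_F^2\le Cn$. Grönwall's inequality and (8) give $\|\Delta\|_F^2=o(nr)$ uniformly on $[0,T/n]$.

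**Step 4: the plateau.** Let $G=\Pi^\perp X=\hat A\hat B$, where $\hat A$ is $A^*$ with centered columns and $\hat B$ is $B^*$ with centered rows. By (E1), $G$ has rank $r$ and $\|G\|_F^2=(1+o(1))nmr$.

Step 3 gives $U=\mu J+aA_0+o_F(\sqrt{nr})$. By (E1), $\|\hat A^TU\|_F=o(n\sqrt r)$, and likewise $\|V\hat B^T\|_F=o(n\sqrt r)$. Therefore $\langle UV,G\rangle=o(n^2r)$, while $\langle X,G\rangle=\|G\|_F^2$. It follows that $\|R\|_F\ge(1-o(1))\|G\|_F$, which proves part 1.

**Step 5: excluding every minimizer.** Let $U^\dagger V^\dagger=X$, and suppose Definition 1 holds at $\mathbf x(t)$ towards $\mathbf x^\dagger$ for all $t\le T/n$. We first bound the distance to $\mathbf x^\dagger$.

Let $P$ project $\mathbb R^m$ onto the orthogonal complement of $\mathbf 1$ and the rows of $B^*$. Since $X$ has rank $r$, the matrices $X$ and $V^\dagger$ have the same row space, so $XP=0$ and $V^\dagger P=0$. The residual at the midpoint of $\mathbf x_0$ and $\mathbf x^\dagger$, multiplied by $P$, is therefore

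$$\tfrac14(U_0+U^\dagger)B_0P.$$

By Definition 1 at $t=0$, its Frobenius norm is at most $\sqrt{\ell(\mathbf x_0)}=O(n\sqrt r)$. By (E1), all $r$ singular values of $B_0P$ are at least $\sqrt m/2$. Hence $\|U^\dagger\|_F=O(\sqrt{nr})$. The same holds for $V^\dagger$, so $\|\mathbf x_0-\mathbf x^\dagger\|_F^2\le C_0nr$ with $C_0$ independent of $T$ and $\mathbf x^\dagger$.

Differentiating Definition 1 at $\lambda=1$ gives $\langle\nabla\ell(\mathbf x),\mathbf x-\mathbf x^\dagger\rangle\ge\ell(\mathbf x)$. By (7), $\frac d{dt}\|\mathbf x-\mathbf x^\dagger\|_F^2\le-2\ell(\mathbf x)$. Integrating and using part 1 gives $(1-o(1))Tmr\le C_0nr$. This is false for a sufficiently large constant $T$. ∎

### A.5 CONCENTRATION AND CHANGE OF MEASURE

We use four standard inequalities (Ledoux, 2001; Vershynin, 2018). Let $\xi$ be a vector of independent centered factor or mask entries, and let $y\ge1$. Each of the following holds with probability at least $1-2e^{-y}$.

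- *Convex concentration:* $|f(\xi)-\mathbb Ef(\xi)|\le CL\sqrt y$ for convex $L$-Lipschitz $f$.
- *Hoeffding:* $|v\cdot\xi|\le C|v|\sqrt y$.
- *Hanson–Wright:* $|\xi^TS\xi-\mathbb E\xi^TS\xi|\le C(\sqrt y\,\|S\|_F+y\|S\|)$.
- *Operator norm:* a $k\times l$ matrix of such entries has norm at most $C\sqrt{k+l+y}$.

Consider at most three sampled pairs. Let $A,A'$ range over their centered left factors and $B,B'$ over their centered right factors. Put $\iota=1$ if $A,A'$ are the same factor and $\iota=0$ otherwise, and define $\iota'$ similarly for $B,B'$. Let

$$\mathcal B(AB,A'B')=\iota'm\langle A,A'\rangle+\iota n\langle B,B'\rangle-\iota\iota'nmr,$$

extended bilinearly to formal linear combinations of products.

**Fact 1.** *Let $\log r\le q\le r^{1/3}$. With probability at least $1-Ce^{-(n+m)q}$, all choices of $A,A',B,B'$ satisfy:*

*(a) $\|A\|,\|B\|,\|\Omega-pJ\|\le C\sqrt{nq}$, and $|\langle A,A'\rangle-\iota nr|+|\langle B,B'\rangle-\iota'mr|\le Cn\sqrt{rq}$.*

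*(b) $|\langle M,AB\rangle_\Omega|\le Cnq\,\|M\|_\Omega$ for every $M\in\mathcal M$.*

*(c) $|\langle AB,A'B'\rangle_\Omega-p\,\mathcal B(AB,A'B')|\le C\mathcal E$.*

**Proof.** We apply the standard inequalities a bounded number of times with $y=(n+m)q$. Part (a) follows from the last two.

For (b), condition on $A$ and $\Omega$. The supremum of $\langle M,AB\rangle_\Omega$ over $M\in\mathcal M$ with $\|M\|_\Omega\le1$ is the norm of a linear image of $B$. The linear map has rank at most $n+m$ and norm at most $\|A\|$. The supremum thus has mean at most $\sqrt{n+m}\,\|A\|$, and convex concentration bounds it by $C\sqrt{nq}\,\|A\|\le Cnq$.

For (c), we first remove the mask. Obtain $\check A$ by projecting each row of $A$ onto the ball of radius $\sqrt r$, so that $\|\check A\|\le\|A\|$. Each row norm of $A$ has mean at most $\sqrt r$ and bounded variance. Hence the convex 1-Lipschitz function $\|A-\check A\|_F$ has mean $O(\sqrt n)$, and is at most $C\sqrt{nq}$.

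Given $A$, the entries of $\check AB$ are sub-Gaussian at scale $\sqrt r$. Take $K=C\sqrt{rq}$ with $C$ large. Since $q\ge\log r$, the Frobenius distance from $\check AB$ to $[-K,K]^{n\times m}$ has mean $O(n)$. This distance is convex and $\|A\|$-Lipschitz in $B$, so it is at most $Cnq$. We can therefore write

$$AB=Y+E,\qquad\max_{ij}|Y_{ij}|\le K,\qquad\|E\|_F\le Cnq,$$

and similarly $A'B'=Y'+E'$. In the entrywise product of these matrices, the part $E_{ij}E'_{ij}$ has absolute sum at most $Cn^2q^2$. The rest has Frobenius norm at most $C(K^2n+Knq)\le Cnrq$. Hoeffding's inequality for the mask gives

$$|\langle AB,A'B'\rangle_\Omega-p\langle AB,A'B'\rangle|\le C\sqrt{nq}\,nrq+Cn^2q^2\le C\mathcal E.$$

Next put $S=A^TA'-\iota nI$ and $S'=B'B^T-\iota'mI$. Expanding the trace gives

$$\langle AB,A'B'\rangle=\mathcal B(AB,A'B')+\operatorname{Tr}(SS').$$

Let $Z$ be the $n\times k$ concatenation of the centered left factors, so $k\le3r$. Its Schatten 4-norm is convex and 1-Lipschitz, and $\mathbb E\|Z\|_4^4=n^2k+O(nr^2)$. Convex concentration gives $\|Z\|_4^4\le n^2k+C(nr^2+n^2r^{3/4}q^{1/2})$. By (a),

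$$\|S\|_F^2\le\|Z^TZ-nI\|_F^2=\|Z\|_4^4-2n\|Z\|_F^2+n^2k\le C(nr^2+n^2r^{3/4}q^{1/2}).$$

Also $\|S\|\le Cnq$. Given the left factors, $\operatorname{Tr}(SS')$ is a centered quadratic form in the right factors. Hanson–Wright bounds it by $C(n\sqrt q\,\|S\|_F+nq\|S\|)\le C\mathcal E$. ∎

**Fact 2.** *Let $x_1,y_1,\dots,x_r,y_r$ be independent centered entries. Let $\phi(x,y)$ be a mean-zero polynomial of degree at most two. Put $\alpha=\sum_k(y_k-x_k)$, $\Phi=\sum_k\phi(x_k,y_k)$ and $\rho=\mathbb E[(y-x)\phi]$. Then*

$$\mathbb E\exp\Big(\frac{\Phi-w(\alpha-z)^2}{\sqrt r}\Big)=\frac{\exp\big(\frac12\mathbb E\phi^2-\frac14(z/\sqrt r-\rho)^2\big)+o(1)}{(4w\sqrt r)^{1/2}},$$

*uniformly over $z\in\mathbb R$, $r^{-1/4}\le w\le C$, and $\phi$ with bounded coefficients.*

**Proof.** The variable $\phi$ is sub-exponential. Tilt each pair by $e^{\phi/\sqrt r}$. The total normalizing constant is $e^{\mathbb E\phi^2/2}+o(1)$. Under the tilt, $\alpha$ is a sum of iid terms with bounded third moments. Its mean is $b=\rho\sqrt r+O(1)$ and its variance is $v=(2+o(1))r$.

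By the Berry–Esseen theorem, the distribution function of $\alpha$ is uniformly within $O(r^{-1/2})$ of that of $N(b,v)$. Put $\lambda=w/\sqrt r$. The function $e^{-\lambda(\cdot-z)^2}$ has total variation two, so its tilted expectation is

$$(1+2\lambda v)^{-1/2}\exp\Big(-\frac{\lambda(b-z)^2}{1+2\lambda v}\Big)+O(r^{-1/2}).$$

Since $1+2\lambda v=(4+o(1))w\sqrt r=o(r)$, the claim follows. ∎

**Fact 3.** *Let $\widetilde{\mathbb P}$ have density $W$ with respect to $\mathbb P$, and suppose $\widetilde{\mathbb E}H<0$. For every $\delta>0$,*

$$\mathbb P(H<0)\ge\bigg(\frac{(\widetilde{\mathbb E}H)^2}{\widetilde{\mathbb E}H^2}\bigg)^{1+1/\delta}\big(\mathbb EW^{1+\delta}\big)^{-1/\delta}.$$

**Proof.** Cauchy–Schwarz gives $(\widetilde{\mathbb E}H)^2\le\widetilde{\mathbb E}H^2\cdot\widetilde{\mathbb P}(H<0)$. Hölder's inequality gives $\widetilde{\mathbb P}(H<0)^{1+\delta}\le\mathbb P(H<0)^\delta\,\mathbb EW^{1+\delta}$. ∎

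## B ALGEBRAIC CALCULATIONS

**Fact 4.** *In the notation of Section A.3, $\mathbb E\psi=\mathbb E[(y-x)\psi]=0$ and $\mathbb E\psi^2=2(1+\kappa_4-\kappa_3^2)\ge4$. Moreover,*

$$\begin{aligned}\mathcal B(Y,Y)&=m(\|A^*\|_F^2+\|A_0\|_F^2)+n(\|B^*\|_F^2+\|B_0\|_F^2)-2nmr,\\ \mathcal B(Y,Q)&=m(\|A^*\|_F^2-\|A_0\|_F^2)+n(\|B^*\|_F^2-\|B_0\|_F^2),\\ \mathcal B(Q,Q)&=2m\|A^*-A_0\|_F^2+2n\|B^*-B_0\|_F^2-4nmr,\end{aligned}$$

*and consequently*

$$\mathcal B(Y,Y)-\mathcal B(Y,Q)-\tfrac12\mathcal B(Q,Q)=m\sum_i(\Psi_i-\kappa_3\alpha_i)+n\sum_j(\Psi'_j-\kappa_3\beta_j).$$

**Proof.** Put $g(x)=x^2-1-\kappa_3x$. This function has mean zero, is uncorrelated with $x$, and has variance $\kappa_4-1-\kappa_3^2$. The three terms of $\psi=g(x)-g(y)+2xy$ are orthogonal, which gives the moment identities.

The next three formulas follow by inserting $Y=A^*B^*-A_0B_0$ and $Q=A^*B^*-A^*B_0-A_0B^*+A_0B_0$ into the definition of $\mathcal B$. In the final combination, the multiples of $nmr$ cancel. Each pair $(x,y)$ of corresponding initial and planted entries contributes $2x^2-(y-x)^2=\psi(x,y)-\kappa_3(y-x)$, with weight $m$ for left factors and $n$ for right factors. ∎
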